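# A Tight Cubic Lower Bound on Additive Coresets for Archetypal Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

An additive coreset for archetypal analysis is a weighted subset of the data that preserves, up to $\varepsilon$ times the total variance, the cost of any $k$ archetypes whose convex hull contains the mean. Mair and Brefeld (2019) state that $O(dk\log k/\varepsilon^2)$ points always suffice in $d$ dimensions. We disprove this statement and determine the best bound that is independent of the number of data points. For $d\ge C\log k$ and $k^{-1/50}\le\varepsilon\le\varepsilon_0$, where $C$ and $\varepsilon_0$ are absolute constants, it is
$$\Theta\big(kr^2\log(ek/r)/\varepsilon^2\big),\qquad r=\min\{d,k\}.$$
For $d\ge k$ this is $\Theta(k^3/\varepsilon^2)$. The upper bound holds for all $d$, $k$ and $\varepsilon$, and the original sampling algorithm attains it. The lower bound applies to every nonnegatively weighted subset. It uses exponentially large data sets whose points lie at many different distances from the mean.

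## 1 Introduction

Archetypal analysis (Cutler and Breiman, 1994) summarizes a data set by a polytope with $k$ vertices, the archetypes, and charges each point its squared distance to this polytope. Fitting the polytope is expensive, so several methods first shrink the data (Han et al., 2021; see Alcacer et al., 2025, for a survey). Mair and Brefeld (2019) adapt the lightweight coresets for $k$-means of Bachem et al. (2018) and sample points in proportion to their squared distance from the mean. Their Theorem 2 states that $O((dk\log k+\log\frac1\delta)/\varepsilon^2)$ samples form an additive coreset with probability $1-\delta$, however large the data set is.

Their proof takes a pseudo-dimension bound from $k$-means, on the grounds that the $k$-means cost dominates the archetypal cost. Domination does not transfer such bounds. In fact, polytopes with $k\ge 2d$ vertices in $d\ge4$ dimensions have VC-dimension $\Theta(kd^2\log(ek/d))$, as Kalmanovich and Kontorovich (2026) recently showed in answer to a question of Kupavskii (2020).

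The VC-dimension does not settle the size of coresets. It counts a point as excluded however close that point is to the polytope, whereas an additive coreset can ignore points that are barely outside. A lower bound needs points that are excluded by a constant fraction of their distance from the mean. Other related results do not settle the question either. Lower bounds for clustering (Cohen-Addad et al., 2022; Hu et al., 2026) concern distances to finite sets. Generalization bounds for coding schemes (Maurer and Pontil, 2010) measure the error against a common bound on all norms rather than against the variance.

Our contributions are as follows. (i) For large $k$ and $d\ge C\log k$, we show that polytopes shatter $\Omega(kr^2\log(ek/r))$ points with a constant relative margin. (ii) For $k^{-1/50}\le\varepsilon\le\varepsilon_0$, we turn this into a coreset lower bound with the additional factor $\varepsilon^{-2}$, which refutes the stated guarantee. (iii) We prove that the sampling algorithm matches the lower bound up to a constant factor. In particular, its sample size can be bounded independently of $d$.

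## 2 Preliminaries

### 2.1 Archetypal Analysis

Let $\mathcal X$ be a list of $n$ points in $\mathbb R^d$ with mean $\mu$. A query is a nonempty set $Q\subset\mathbb R^d$ of at most $k$ points. We write
$$d(x,Q)=\min_{y\in\operatorname{conv}Q}\|x-y\|,\qquad \phi_{\mathcal X}(Q)=\sum_{x\in\mathcal X}d(x,Q)^2 .$$
The query is a feasible set of archetypes if $Q\subset\operatorname{conv}\mathcal X$. Logarithms are binary, $[p]=\{0,\dots,p-1\}$, and
$$r=\min\{d,k\},\qquad D(d,k)=kr^2\log(ek/r).$$
All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

### 2.2 Coresets

For a subset $\mathcal C$ of $\mathcal X$ with nonnegative weights, $\phi_{\mathcal C}$ denotes the corresponding weighted sum.

**Definition 1.** *The weighted subset $\mathcal C$ is an additive $\varepsilon$-coreset if every query $Q$ with $\mu\in\operatorname{conv}Q$ satisfies*
$$|\phi_{\mathcal X}(Q)-\phi_{\mathcal C}(Q)|\le\varepsilon\,\phi_{\mathcal X}(\{\mu\}).\tag{1}$$

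This is the guarantee in Theorem 2 of Mair and Brefeld (2019). Their algorithm draws $m$ independent points from $q(x)=\|x-\mu\|^2/\phi_{\mathcal X}(\{\mu\})$ and gives each the weight $1/(mq(x))$. We call it *variance sampling*.

## 3 Coreset Size

### 3.1 Lower Bound

**Theorem 1.** *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. If $d\ge C\log k$ and $k^{-1/50}\le\varepsilon\le\varepsilon_0$, there is a data set $\mathcal X$ of at most $2^{k^C}$ points in $\mathbb R^d$ for which every additive $\varepsilon$-coreset has at least*
$$c\,D(d,k)/\varepsilon^2$$
*points. This remains true if (1) is required only for feasible sets of archetypes with $\mu\in\operatorname{conv}Q$.*

The proof is in Sections B and C of the supplementary material.

For $d=k$ and $\varepsilon=\varepsilon_0$, the theorem requires $\Omega(k^3)$ points, while Theorem 2 of Mair and Brefeld (2019) promises $O(k^2\log k)$. That theorem is therefore false for large $k$, and no other rule for choosing the subset or its weights can restore it.

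Their transfer of lightweight coresets from $k$-means fails as well. The lightweight guarantee allows the error $\frac\varepsilon2\phi_{\mathcal X}(Q)+\frac\varepsilon2\phi_{\mathcal X}(\{\mu\})$, which implies (1) when $\mu\in\operatorname{conv}Q$. Yet for $k$-means, $O(dk\log k/\varepsilon^2)$ points achieve this guarantee (Bachem et al., 2018).

Theorem 1 rests on a construction that shatters points with a margin.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for large $k$ and $d\ge C\log k$, some set $S$ of at least $cD(d,k)$ nonzero points in $\mathbb R^d$ has the following property. For every $S'\subseteq S$, there is a query $Q$ with $S'\cup\{0\}\subset\operatorname{conv}Q$ and $d(x,Q)\ge c\|x\|$ for all $x\in S\setminus S'$.*

The proof is in Section B. Informally, a polytope with $k$ vertices in $\mathbb R^r$ can represent a linear program with $O(k)$ variables and $O(r)$ equations. Such a program can store $\Omega(D(d,k))$ bits in its coefficients, but it reads a bit correctly only when given an almost exact address. Near a test point, however, the polytope contains mixtures of several addresses.

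We remove the mixtures by placing address $s$ at distance about $M^{2s}$ from the origin, for a large $M$. If a convex combination with coefficients $\lambda_s$ has norm $O(M^{2t})$, then
$$\lambda_sM^s=O\big(\min\{M^s,M^{2t-s}\}\big).$$
This is negligible compared with $M^t$ unless $s=t$. Reweighting by $M^s$ thus turns an approximate address into an almost exact one. The main work is to carry out this reweighting with only $O(\log k)$ equations.

### 3.2 Upper Bound

**Theorem 3.** *There is an absolute constant $C$ such that, for all $d,k\ge1$, all $\varepsilon,\delta\in(0,1)$ and every data set of positive variance, variance sampling with*
$$m\ge C\,\frac{D(d,k)+\log(1/\delta)}{\varepsilon^2}$$
*returns an additive $\varepsilon$-coreset with probability at least $1-\delta$.*

The proof is in Section D. It extends the sign-pattern count of Kupavskii (2020) from membership to distances, and removes the dimension with the chain rule of Maurer (2016).

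## 4 Conclusion

In the range of Theorem 1, the optimal $n$-independent size of additive coresets is $\Theta(D(d,k)/\varepsilon^2)$, and variance sampling attains it. The constants $c$ and $\varepsilon_0$ from our proof are tiny, and the hard data sets have at least exponentially many points. The lower bound therefore does not contradict the good practical performance of the method. It also does not exclude smaller bounds that grow with $\log n$, or summaries built from points outside the data.

---

# Supplementary Material

## A Preliminaries

We use four known results. For $Y\subset\mathbb R^p$, let $G(Y)=\mathbb E\sup_{y\in Y}\langle\Gamma,y\rangle$, where $\Gamma$ is a standard Gaussian vector. The pseudo-dimension of a function class is the VC-dimension of its subgraphs $\{(x,\tau):f(x)\ge\tau\}$.

**Fact 1** (Hoffman, 1952; Schrijver, 1986, Chapter 10). *If the polyhedron $\{\lambda\ge0:E\lambda=f\}$ is nonempty, there is a number $\kappa_0$ such that every $\lambda\ge0$ is within distance $\kappa_0\|E\lambda-f\|$ of it. For rational data of encoding length $s$, one can take $\kappa_0\le2^{\operatorname{poly}(s)}$. A positive optimal value of a linear program of encoding length $s$ is at least $2^{-\operatorname{poly}(s)}$.*

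**Fact 2** (Goldberg and Jerrum, 1995). *Suppose a family of sets has $p$ real parameters, and membership is a Boolean formula in $s$ polynomial equations or inequalities of degree at most $\nu$. Then its VC-dimension is at most $2p\log(8e\nu s)$.*

**Fact 3** (the entropy integral of Dudley, 1967, with the covering bound of Haussler, 1992). *If a class of functions $f:\{1,\dots,m\}\to[-1,1]$ has pseudo-dimension at most $p$, where $p\ge1$, then $\mathbb E\sup_f\sum_i\Gamma_ia_if(i)=O(\sqrt p\,\|a\|)$ for every $a\in\mathbb R^m$.*

**Fact 4** (Maurer, 2016, Theorem 2). *Let $Y$ be a finite subset of a Euclidean space, $y_0\in Y$, and $\mathcal F$ a finite class of $\Lambda$-Lipschitz maps $Y\to\mathbb R^m$. Then*
$$G(\mathcal F(Y))\le C_1\Lambda\,G(Y)+C_2\operatorname{diam}(Y)\,R(\mathcal F)+G(\mathcal F(y_0)),$$
*where $C_1,C_2$ are absolute constants and*
$$R(\mathcal F)=\sup_{y\ne y'}\ \mathbb E\sup_{f\in\mathcal F}\frac{\langle\Gamma,f(y)-f(y')\rangle}{\|y-y'\|}.$$

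Fact 4 extends to bounded infinite classes by taking suprema over finite subclasses.

## B The Construction and Proof of Theorem 2

### B.1 Parameters

Let $\alpha>0$ be a small absolute constant, to be fixed in Section B.4. Assume that $k$ is large and that $r\ge C\log k$, with $C$ large in terms of $\alpha$. Put
$$b=\lfloor\tfrac13\log k\rfloor,\qquad B=2^b,\qquad u=\min\{b,\lceil\log(2k/r)\rceil\},\qquad\gamma=2^u,$$
$$g=\lfloor b/u\rfloor,\qquad W=\lfloor\alpha r/g\rfloor,\qquad L=gW,\qquad K=\lfloor\alpha k\rfloor .$$
Then $\alpha r/2\le L\le\alpha r$, $\gamma L\le4\alpha k$, and $u=\Omega(\log(ek/r))$.

A *word* is an element of $[\gamma]^g$. It has $b'=ug$ bits, and $b/2<b'\le b$. A *memory* $\mathbf w$ assigns a word to each of the $N=KLW$ *cells* $(i,j,l)\in[K]\times[L]\times[W]$. The number of stored bits is
$$Nb'=KL^2u=\Omega(D(d,k)).\tag2$$

Fix an integer $n_0\le B$ and a table $H:[\gamma]^g\times[n_0]\to\{0,1\}$. An *address* $t=(i,j,l,o)$ consists of a cell and a column $o\in[n_0]$. Its label is
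$$H_{\mathbf w}(t)=H(\mathbf w(i,j,l),o).$$
Let $T$ be the set of addresses. Since $B^4\ge k$, each of $i,j,l,o$ can be written with four digits in base $B$. We thus also write $t=(t_1,\dots,t_{16})\in[B]^{16}$.

Choose nonnegative rational unit vectors $\chi(s)$, $s\in[B]$, of dimension $O(\log k)$ and with pairwise inner products at most $3/4$. To obtain them, take a greedy binary code of relative distance $1/4$ whose length is a square of order $\log B$, append to each codeword its complement, and normalize. For $t\in[B]^{16}$, put
$$v(t)=\tfrac14\big(\chi(t_1),\dots,\chi(t_{16})\big),\qquad\Phi(t)=(1,v(t)).$$
Note that $\|v(t)\|=1$.

### B.2 Reading a Memory at an Exact Address

This subsection involves no margin. The capacity (2) has the order obtained by Kalmanovich and Kontorovich (2026) with deformed products. We give a version that accepts the short addresses $\Phi(t)$, which Section B.3 needs.

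Storing many bits in one real number is the bit-extraction method (Bartlett et al., 1998). Linear programs that separate prescribed sets of inputs were studied by Hrubeš and Talebanfard (2021). Our decoder is a many-digit variant of the folding of Ben-Tal and Nemirovski (2001) and of the sawtooth expansion of the parabola used by Yarotsky (2017).

Let $\beta=2\gamma-1$. For a string $a=(a_1,\dots,a_L)\in[\gamma]^L$, set $y_L=0$ and $y_{s-1}=(2a_s+y_s)/\beta$. All $y_s$ lie in $[0,1]$. We encode $a$ by the point $\xi(a)=(y_0,y_0(1-y_0))\in[0,1]^2$.

For random variables $Z_1,\dots,Z_L\in\{0,\dots,\beta\}$ and a point $\xi\in\mathbb R^2$, consider the equations
$$\begin{gathered}\mathbb EZ_1=\beta\xi_1,\qquad\mathbb EZ_{s+1}=\beta\,\mathbb P(Z_s\text{ odd})\ \ (s<L),\qquad\mathbb P(Z_L\text{ odd})=0,\\ \sum_{s=1}^L\beta^{-2s}\,\mathbb E[Z_s(\beta-Z_s)]=\xi_2 .\end{gathered}\tag3$$
They are linear in $\xi$ and in the individual laws of the $Z_s$.

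**Lemma 1.** *For $\xi=\xi(a)$, the unique solution of (3) has the laws $Z_s\sim2a_s+\operatorname{Bernoulli}(y_s)$. In particular, $\lfloor Z_s/2\rfloor=a_s$ almost surely.*

*Proof.* Assume the first line of (3), and put $y'_0=y_0$ and $y'_s=\mathbb P(Z_s\text{ odd})$. Since $\mathbb EZ_s=\beta y'_{s-1}$,
$$y'_{s-1}(1-y'_{s-1})=\beta^{-2}\big(\mathbb E[Z_s(\beta-Z_s)]+\operatorname{Var}Z_s\big).$$
By telescoping, the last equation of (3) is equivalent to
$$\sum_s\beta^{-2s}\big(\operatorname{Var}Z_s-y'_s(1-y'_s)\big)=0.$$
For an independent copy $Z'_s$, we have
$$\operatorname{Var}Z_s=\tfrac12\mathbb E(Z_s-Z'_s)^2\ge\tfrac12\mathbb P(Z_s-Z'_s\text{ odd})=y'_s(1-y'_s),$$
with equality exactly when $|Z_s-Z'_s|\le1$ almost surely. So the last equation holds exactly when each $Z_s$ is supported within two consecutive integers. Such a law is determined by its mean. The stated laws are therefore a solution, and induction on $s$ shows that there is no other. $\square$

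**Lemma 2.** *For every memory $\mathbf w$, there is a polyhedral cone $\mathcal L_{\mathbf w}$ such that, for $t\in T$,*
$$\Phi(t)\in\mathcal L_{\mathbf w}\iff H_{\mathbf w}(t)=0.$$
*The cone is a projection of a system with $O(K+\gamma L+B^2)$ nonnegative variables and $O(L+\log k)$ equations.*

*Proof.* Let $\xi_{ij}$ encode the string formed by concatenating $\mathbf w(i,j,0),\dots,\mathbf w(i,j,W-1)$. We first describe when $(1,v)$ belongs to the cone. The variables are a point $\xi\ge0$ and the separate laws of
$$I\in[K],\qquad J\in[L],\qquad\Lambda\in[W],\qquad(V,O)\in H^{-1}(0),\qquad Z_1,\dots,Z_L .$$
The constraints are the following.

1. Each of the sixteen blocks of $v$ equals $\frac14\mathbb E\chi(\cdot)$ of the corresponding digit of $I$, $J$, $\Lambda$ or $O$.
2. For each $j'\in[L]$, $\ \|\xi-\mathbb E\,\xi_{Ij'}\|_\infty\le\mathbb P(J\ne j')$.
3. The equations (3) hold.
4. For each $l'\in[W]$, $1\le s\le g$ and $p\in\{1,2\}$,
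$$\big|\mathbb EV_s^p-\mathbb E\lfloor Z_{gl'+s}/2\rfloor^p\big|\le\gamma^2\,\mathbb P(\Lambda\ne l').$$

All constraints are linear and homogeneous in the variables. Define $\mathcal L_{\mathbf w}$ as the set of $(m,v)$ for which they can be met when every law is replaced by a nonnegative measure of mass $m$. After adding slack variables, the system has the stated size.

Suppose that $\Phi(t)\in\mathcal L_{\mathbf w}$, where $t=(i,j,l,o)$. A unit vector is an average of unit vectors only if they all equal it. Constraint 1 therefore forces $(I,J,\Lambda,O)=t$ almost surely. Constraint 2 then gives $\xi=\xi_{ij}$. By Lemma 1 and constraint 4, each $V_s$ has variance zero, and $V=\mathbf w(i,j,l)$. Hence $H_{\mathbf w}(t)=0$.

Conversely, if $H_{\mathbf w}(t)=0$, these values and the laws of Lemma 1 satisfy all the constraints. $\square$

### B.3 Using Scales to Isolate an Address

We now create the margin. Let $M$ be a large integer. For $e=1,\dots,16$ and $s\in[B]$, put
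$$M_e=M^{(64B)^{16-e}},\qquad F_e(s)=\big(1,\ \chi(s),\ M_e^{s},\ M_e^{-s}\big).$$
Pairs of opposite exponentials also appear in the lifting of Pach and Tardos (2013). Here they track one digit while the other digits are being processed.

The system has levels $h=0,\dots,32$. Level $h$ consists of nonnegative vectors
$$z_{h,e}=(m_h,\ v_{h,e},\ p^+_{h,e},\ p^-_{h,e}),\qquad e=1,\dots,16,$$
which share their first coordinate $m_h$. Write $y_h=(m_h,\frac14v_{h,1},\dots,\frac14v_{h,16})$.

Step $h\in\{1,\dots,32\}$ links levels $h-1$ and $h$. Its *active digit* is $a(h)=\min\{h,33-h\}$, so the active digits are $1,\dots,16,16,\dots,1$. Let $a=a(h)$. For each digit $f\ne a$, step $h$ has a nonnegative $B\times B$ array $\pi_{h,f}(s_a,s_f)$. For both $e\in\{a,f\}$, we require
$$z_{h-1,e}=\sum_{s_a,s_f}\pi_{h,f}(s_a,s_f)\,F_e(s_e),\qquad z_{h,e}=\sum_{s_a,s_f}\pi_{h,f}(s_a,s_f)\,M_a^{-s_a}F_e(s_e).\tag4$$
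We also require
$$y_{16}\in\mathcal L_{\mathbf w},\qquad m_{32}\le1.\tag5$$
An *output* is the vector $y_0$ of a solution of (4) and (5). The zero vector is an output.

Define the constants $\eta=1/(256\cdot65^{16})$ and $\theta=1-\eta$. For $t\in T$, put
$$\rho_t=\prod_{e=1}^{16}M_e^{2t_e},\qquad x_t=\rho_t\Phi(t),\qquad\ell_t(m,v)=\langle v,v(t)\rangle-\theta m.$$
Thus $\ell_t(x_t)=\eta\rho_t$.

**Lemma 3.** *Let $0<\zeta<\eta$. If $M$ is large enough, the following holds for all $\mathbf w$ and all $t\in T$.*

*(i) If $H_{\mathbf w}(t)=0$, then $x_t$ is an output.*

*(ii) If $H_{\mathbf w}(t)=1$, every output with $m_0\le2\rho_t$ satisfies $\ell_t(y_0)\le\zeta\rho_t$.*

*Proof.* Polyhedral cones are closed, and there are finitely many pairs $(\mathbf w,t)$. By Lemma 2, there is a number $\Delta>0$, independent of $M$, such that $\Phi(t)$ has distance at least $\Delta$ from $\mathcal L_{\mathbf w}$ whenever $H_{\mathbf w}(t)=1$. Choose $M$ so that $\tau=6/\sqrt M$ satisfies
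$$65^{16}\cdot16\tau\le\zeta/4,\qquad4\tau/\zeta<\Delta.\tag6$$
Let $\rho_{t,h}=\prod_{h'>h}M_{a(h')}^{t_{a(h')}}$, so that $\rho_{t,0}=\rho_t$ and $\rho_{t,32}=1$.

For (i), take $z_{h,e}=\rho_{t,h}F_e(t_e)$, and let $\pi_{h,f}$ put mass $\rho_{t,h-1}$ on the entry $(t_a,t_f)$.

For (ii), divide level $h$ by $\rho_{t,h}$ and the arrays of step $h$ by $\rho_{t,h-1}$. In addition, divide $p^\pm_{h,e}$ by $M_e^{\pm t_e}$. We keep the names of the variables. Then (4) holds with every exponent $s_e$ replaced by $s_e-t_e$, both in $F_e$ and in the multiplier. Moreover, (5) still holds and $m_0\le2$. We must show that $\ell_t(y_0)\le\zeta$.

*Step 1: the middle level has little mass away from $t$.* We prove by induction on $a=0,\dots,16$ that
$$m_a\le m_0+a\tau,\qquad m_{32-a}\le1+a\tau.\tag7$$
This holds for $a=0$. Let $a\ge1$ and assume it for $a-1$. Digit $a$ is active in steps $a$ and $33-a$, so (4) gives
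$$p^+_{a,a}=m_{a-1}\le3,\qquad p^-_{32-a,a}=m_{33-a}\le3.$$

The steps between levels $a$ and $32-a$ have active digits larger than $a$; for $a=16$ there are no such steps. All terms in (4) are nonnegative. Each of these steps therefore changes each coordinate by a factor between $M_{a+1}^{-B}$ and $M_{a+1}^{B}$. Since $M_{a+1}^{32B}=\sqrt{M_a}$, we get
$$p^+_{h,a}+p^-_{h,a}\le6\sqrt{M_a}\qquad\text{for }a\le h\le32-a.$$
For $s\ne t_a$ we have $M_a^{s-t_a}+M_a^{t_a-s}\ge M_a$. Hence, for these $h$,
$$\text{every measure }\nu\ge0\text{ with }z_{h,a}=\textstyle\sum_s\nu(s)F_a(s)\text{ has mass at most }\tau\text{ outside }t_a.\tag8$$

Apply (8) at level $a$ to the digit-$a$ marginal of $M_a^{t_a-s_a}\pi_{a,f}$. The multiplier is $1$ when $s_a=t_a$, so the mass at $t_a$ is at most $m_{a-1}$. This gives $m_a\le m_{a-1}+\tau$. Applying (8) at level $32-a$ to the marginal of $\pi_{33-a,f}$ gives $m_{32-a}\le m_{33-a}+\tau$ in the same way. This proves (7).

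At level 16, statement (8) applies to every digit. Hence $\|v_{16,e}-m_{16}\chi(t_e)\|\le2\tau$ for all $e$, and
$$\|y_{16}-m_{16}\Phi(t)\|\le2\tau.\tag9$$

*Step 2: enough mass reaches the middle level.* Put
$$\delta_h=\sum_{e=1}^{16}\big(m_h-\langle v_{h,e},\chi(t_e)\rangle\big),\qquad g_h=m_h-4\delta_h,\qquad\bar m=m_0+16\tau.$$
Each summand of $\delta_h$ is nonnegative. Consider step $a\le16$. Distinct code vectors have inner product at most $3/4$, so the first equation of (4) and a union bound give
$$\pi_{a,f}(t_a,t_f)\ge m_{a-1}-4\delta_{a-1}=g_{a-1}\qquad\text{for every }f\ne a.$$
The multiplier is $1$ on this entry, and all inner products of code vectors are nonnegative. The second equation of (4) thus gives $m_a\ge\langle v_{a,e},\chi(t_e)\rangle\ge g_{a-1}$ for every $e$. Using $m_a\le\bar m$, we obtain
$$\bar m-g_a=\bar m-m_a+4\delta_a\le65\,(\bar m-g_{a-1}).$$
Iterating yields
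$$m_{16}\ge g_{16}\ge m_0-65^{16}(16\tau+4\delta_0).\tag{10}$$

*Step 3: conclusion.* Suppose that $\ell_t(y_0)=\eta m_0-\delta_0/16$ exceeds $\zeta$. Then $m_0>\zeta$ and $\delta_0\le16\eta m_0$. By (6) and (10),
$$m_{16}\ge m_0-\zeta/4-m_0/4\ge\zeta/2.$$
By (9), the point $y_{16}/m_{16}\in\mathcal L_{\mathbf w}$ is within $4\tau/\zeta<\Delta$ of $\Phi(t)$. This contradicts the choice of $\Delta$. $\square$

### B.4 From Linear Systems to Queries

To obtain the factor $\varepsilon^{-2}$ later, we need all excluded points to have almost the same normalized cost. This cost is the absolute constant
$$\sigma=\frac{\eta^2}{2(1+\theta^2)}.$$

**Proposition 1.** *Let $0<\zeta<\eta$, take $M$ as in Lemma 3, and pad the points $x_t$ with zeros to lie in $\mathbb R^r$. For every memory $\mathbf w$, there is a query $Q_{\mathbf w}\subset\mathbb R^r$ with $0\in\operatorname{conv}Q_{\mathbf w}$ such that, for all $t\in T$,*
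$$(\sigma-\zeta)H_{\mathbf w}(t)\le\frac{d(x_t,Q_{\mathbf w})^2}{\|x_t\|^2}\le\sigma H_{\mathbf w}(t),\qquad d(-x_t,Q_{\mathbf w})=\|x_t\|.$$

*Proof.* Let $\mathcal K$ be the cone generated by the points $(1,\theta v(s))$, $s\in[B]^{16}$. It is a linear image of sixteen nonnegative measures on $[B]$ with a common mass. Every $\ell_t$ is nonpositive on $\mathcal K$. Let $P$ be the Minkowski sum of $\mathcal K$ and the set of outputs.

If $H_{\mathbf w}(t)=0$, then $x_t\in P$. Now let $H_{\mathbf w}(t)=1$. The point
$$x'_t=\rho_t\,\frac{1+\theta}{1+\theta^2}\,\big(1,\theta v(t)\big)\in\mathcal K\subseteq P$$
has squared distance $\sigma\|x_t\|^2$ from $x_t$.

No point $y\in P$ is much closer. If the first coordinate of $y$ exceeds $2\rho_t$, then $\|y-x_t\|\ge\rho_t$. Otherwise Lemma 3 gives $\ell_t(y)\le\zeta\rho_t$, and so $\|y-x_t\|\ge(\eta-\zeta)\rho_t/\sqrt{1+\theta^2}$. Since $\|x_t\|^2=2\rho_t^2$, it follows that
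$$\operatorname{dist}(x_t,P)^2\ge(\sigma-\zeta/2)\|x_t\|^2.\tag{11}$$

Collecting all the constraints, write $P=\{Y\lambda:\lambda\ge0,\ E\lambda=f\}$. The matrix $Y$ is nonnegative and has $O(\log k)$ rows. By Lemma 2 and (4), there are $O(\alpha k+k^{2/3})$ variables and $O(\alpha r+\log k)$ equations. Fix $\alpha$ small, and then take $C$ and $k$ large. There are then at most $k-1$ variables, and $Y$ and $E$ together have at most $r$ rows.

Take a simplex $\Sigma=\{\lambda\ge0:\sum_i\lambda_i\le S\}$ large enough to contain solutions that represent $0$, every $x_t$ with label $0$, and every $x'_t$. Let $Q_{\mathbf w}$ be the image of the vertices of $\Sigma$ under
$$\lambda\mapsto\big(Y\lambda,\ \kappa(E\lambda-f)\big),$$
padded with zeros, where $\kappa$ is chosen below. This set has at most $k$ points. Its convex hull contains the points just listed, which proves the upper bound on $d(x_t,Q_{\mathbf w})$.

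By Fact 1, there is a $\kappa_1$ with $\operatorname{dist}(Y\lambda,P)\le\kappa_1\|E\lambda-f\|$ for all $\lambda\ge0$. The triangle and Cauchy–Schwarz inequalities give
$$\operatorname{dist}(x_t,P)^2\le(1+\kappa_1^2/\kappa^2)\,d(x_t,Q_{\mathbf w})^2.$$
Choosing $\kappa^2\ge2\kappa_1^2/\zeta$ and using (11) proves the lower bound.

Finally, $Y$ and $x_t$ are nonnegative, so $\langle x_t,y\rangle\ge0$ for all $y\in\operatorname{conv}Q_{\mathbf w}$. The point of the hull nearest to $-x_t$ is therefore $0$. $\square$

*Proof of Theorem 2.* Take $n_0=b'$, let $H(w,o)$ be bit $o$ of the word $w$, and set $\zeta=\sigma/2$. Every labeling of $T$ then equals $H_{\mathbf w}$ for some memory. Proposition 1 and (2) give the claim for the set $\{x_t:t\in T\}$. $\square$

## C Proof of Theorem 1

As in lower bounds for clustering (Cohen-Addad et al., 2022; Hu et al., 2026), we detect omitted points by comparing queries. The table we need comes from a known property of random sign vectors (compare Giannopoulos and Hartzoulaki, 2002). We include a proof.

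**Lemma 4.** *Let $b'\ge16$ and $b'\le n_0\le2^{b'/4}$. There is a $0/1$ table $H$ with $2^{b'}$ rows and $n_0$ columns with the following property. For every $z\in\mathbb R^{n_0}$ with at least $n_0/2$ entries equal to $1$, some rows $w,w'$ satisfy*
$$\sum_oz_o\big(H(w,o)-H(w',o)\big)\ge\sqrt{b'n_0}/23.$$

*Proof.* Fix $z$ and let $s$ be a uniformly random sign vector. Among the entries of $z$ equal to $1$, choose $p=\lfloor b'/16\rfloor$ disjoint groups of size $p'=\lfloor n_0/(2p)\rfloor$.

The sum of the signs in a group has second moment $p'$ and fourth moment at most $3p'^2$. By the Paley–Zygmund inequality and symmetry, this sum is at least $\sqrt{p'}/2$ with probability at least $3/32>1/16$. The remaining coordinates contribute a nonnegative amount to $\langle s,z\rangle$ with probability at least $1/2$. Since $p\sqrt{p'}/2\ge\sqrt{b'n_0}/23$, the set
$$A_z=\{s:\langle s,z\rangle\ge\sqrt{b'n_0}/23\}$$
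has probability at least $2^{-b'/4-1}$.

The sets $A_z$ are traces of halfspaces on the cube. By Sauer's lemma, there are at most $2^{(n_0+1)^2}$ of them. Draw $2^{b'-1}$ independent sign vectors. They all miss a given $A_z$ with probability at most $\exp(-2^{3b'/4-2})$. Since $(n_0+1)^2\le2^{3b'/4-2}$, some outcome meets every $A_z$. For each vector $s$ in that outcome, take $(1+s)/2$ and $(1-s)/2$ as rows. $\square$

*Proof of Theorem 1.* Put
$$\zeta=\varepsilon/6,\qquad n_0=\big\lfloor b'\sigma^2/(500\varepsilon)^2\big\rfloor .$$
Take $\varepsilon_0\le\sigma/500$, so that $n_0\ge b'$ and $\zeta<\eta$. The hypothesis forces $k\ge\varepsilon_0^{-50}$, so by decreasing $\varepsilon_0$ we may assume that $k$ is large. Then
$$n_0\le k^{1/25}\log k\le\tfrac12k^{1/24}\le2^{b'/4}.$$
Apply Proposition 1 with the table from Lemma 4. We work in $\mathbb R^r\subseteq\mathbb R^d$.

*The data set.* Let $R_0$ be the largest norm of a point in any $Q_{\mathbf w}$, and put $R=R_0\max\{\sqrt r,2/\zeta\}$. Let $A$ be the smallest number of the form $2M^j$, $j\in\mathbb N$, that is at least $2rR^2$ and at least every $\|x_t\|^2$. The data set $\mathcal X$ consists of

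- $A/\|x_t\|^2$ copies of each of $x_t$ and $-x_t$, for every $t\in T$, and
- the $2r$ points at distance $R$ from the origin on the coordinate axes.

The multiplicities are integers because each $\|x_t\|^2$ is twice a power of $M$. The mean is $0$, and
$$V:=\phi_{\mathcal X}(\{0\})=2Nn_0A+2rR^2\le3Nn_0A.$$
Every $Q_{\mathbf w}$ lies in the convex hull of the axis points, so it is feasible. The query $\{0\}$ is feasible as well.

Define $\psi^*_{\mathbf w}(x)=\sigma H_{\mathbf w}(t)$ on the copies of $x_t$, and $\psi^*_{\mathbf w}(x)=1$ on all other data points. By Proposition 1 and the choice of $R$,
$$\big|d(x,Q_{\mathbf w})^2-\psi^*_{\mathbf w}(x)\|x\|^2\big|\le\zeta\|x\|^2\qquad\text{for all }x\in\mathcal X.\tag{12}$$

*A necessary condition.* Suppose that $\mathcal C$ satisfies (1) for $\{0\}$ and for every $Q_{\mathbf w}$. The first query gives $\phi_{\mathcal C}(\{0\})\le2V$. By (12), replacing the costs $d(x,Q_{\mathbf w})^2$ with $\psi^*_{\mathbf w}(x)\|x\|^2$ leaves a difference of at most $(\varepsilon+3\zeta)V=\frac32\varepsilon V$ between $\mathcal X$ and $\mathcal C$.

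Let $\omega_t$ be $\|x_t\|^2/A$ times the total weight that $\mathcal C$ puts on copies of $x_t$. When we subtract the differences for two memories $\mathbf w$ and $\mathbf w'$, all other points cancel. Hence
$$\sigma A\sum_{t\in T}(1-\omega_t)\big(H_{\mathbf w}(t)-H_{\mathbf w'}(t)\big)\le3\varepsilon V\le9\varepsilon Nn_0A.\tag{13}$$

*Small subsets violate it.* Suppose that $|\mathcal C|\le Nn_0/4$. Then at least $N/2$ cells have $\omega_t=0$ for at least half of their $n_0$ addresses. In each such cell, choose the words of $\mathbf w$ and $\mathbf w'$ by applying Lemma 4 to the numbers $1-\omega_t$. In the other cells, let the two memories agree. Inequality (13) gives
$$\sigma\cdot\frac N2\cdot\frac{\sqrt{b'n_0}}{23}\le9\varepsilon Nn_0,$$
that is, $\sigma\sqrt{b'/n_0}\le414\,\varepsilon$. But the choice of $n_0$ gives $\sigma\sqrt{b'/n_0}\ge500\,\varepsilon$. This contradiction and (2) show that
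$$|\mathcal C|>Nn_0/4=\Omega(Nb'/\varepsilon^2)=\Omega(D(d,k)/\varepsilon^2).$$

*The number of points.* The system of Lemma 2 is rational and has encoding length $\operatorname{poly}(k)$. The $\ell_\infty$-distance from $\Phi(t)$ to $\mathcal L_{\mathbf w}$ is the value of a linear program, so Fact 1 allows $\Delta\ge2^{-\operatorname{poly}(k)}$. Thus (6) holds for some $M\le2^{\operatorname{poly}(k)}$.

The exponents $(64B)^{16-e}$ are polynomial in $k$, so the system defining $P$ also has encoding length $\operatorname{poly}(k)$. Fact 1 bounds $\kappa_1$ by $2^{\operatorname{poly}(k)}$, and the explicit solutions give the same bound for $S$. Consequently $\kappa$, $R$, $A$ and $n$ can all be taken to be at most $2^{\operatorname{poly}(k)}$. $\square$

Repeated points are not essential. Move the copies slightly on their spheres, keeping the data symmetric, so that they become distinct and (12) holds with $1.1\zeta$. The constant $414$ then becomes at most $428$, and the contradiction remains.

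## D Proof of Theorem 3

**Lemma 5.** *For $d\le k$, the functions $(x,x')\mapsto d(x,Q)^2-d(x',Q)^2$, indexed by the queries $Q\subset\mathbb R^d$, have pseudo-dimension $O(D(d,k))$.*

*Proof.* List $Q$ as $k$ points, with repetitions if necessary. Call a set $I$ of indices *admissible for $x$* if its points are affinely independent and the projection of $x$ onto their affine hull lies in their convex hull. Let $\delta_I(x)$ be the squared distance from $x$ to that affine hull.

The point of $\operatorname{conv}Q$ nearest to $x$ lies in the relative interior of a simplex spanned by points of $Q$. Hence $d(x,Q)^2$ is the minimum of $\delta_I(x)$ over the admissible sets $I$. Only sets with $|I|\le d+1$ occur, and there are at most $s=(k+1)(ek/d)^d$ of them.

Apply Cramer's rule to the Gram matrices. Admissibility and all comparisons $\delta_I(x)-\delta_{I'}(x')\ge\tau$ are then decided by the signs of $O(ds^2)$ polynomials of degree $O(d)$. These signs determine whether $d(x,Q)^2-d(x',Q)^2\ge\tau$. There are $dk$ parameters, so Fact 2 gives the bound $O(dk\log(ds))=O(kd^2\log(ek/d))$. $\square$

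*Proof of Theorem 3.* Translate the data so that $\mu=0$, and consider only queries with $0\in\operatorname{conv}Q$. Data points at the origin have no cost and are never sampled. For $x\ne0$, put $\psi_Q(x)=d(x,Q)^2/\|x\|^2\in[0,1]$. A sample $x_1,\dots,x_m$ satisfies
$$\frac{\phi_{\mathcal C}(Q)-\phi_{\mathcal X}(Q)}{\phi_{\mathcal X}(\{0\})}=\frac1m\sum_i\psi_Q(x_i)-\mathbb E_q\psi_Q .$$
It suffices to show that, for every fixed sample,
$$\mathbb E\sup_Q\sum_i\Gamma_i\psi_Q(x_i)=O\big(\sqrt{mD(d,k)}\big).\tag{14}$$
Indeed, symmetrization and McDiarmid's inequality, applied to each sign of the error, then bound the normalized error by $O\big(\sqrt{(D(d,k)+\log(2/\delta))/m}\big)$ for all queries at once, with probability at least $1-\delta$.

For $d\le k$, use Lemma 5 with $x'=0$. Dividing by $\|x\|^2$ does not change the pseudo-dimension, so Fact 3 gives (14).

Now let $d>k$, and write $x_i=\rho_i\theta_i$ with $\rho_i>0$ and $\|\theta_i\|=1$. Given $Q$, choose a $k\times d$ matrix $U$ with orthonormal rows whose row space contains $Q$, and put $Q'=UQ$. By Pythagoras,
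$$\psi_Q(x_i)=1+f_{Q',i}(U\theta_i),\qquad f_{Q',i}(z)=\frac{d(\rho_iz,Q')^2}{\rho_i^2}-\|z\|^2 .$$
Since $0\in\operatorname{conv}Q'$, the function $f_{Q',i}$ vanishes at $0$ and is $4$-Lipschitz on the unit ball.

We apply Fact 4 with $y_0=0$ to the set
$$Y=\{(U\theta_1,\dots,U\theta_m):U\in\mathbb R^{k\times d},\ \|U\|_{\rm op}\le1\}$$
and to the class $\mathcal F$ of maps $y\mapsto(f_{Q',i}(y_i))_{i\le m}$, where $Q'\subset\mathbb R^k$ ranges over the queries with $0\in\operatorname{conv}Q'$. These maps are $4$-Lipschitz, $\operatorname{diam}Y\le2\sqrt m$, and $G(\mathcal F(0))=0$. With independent standard Gaussian vectors $\Gamma^{(i)}\in\mathbb R^k$,
$$G(Y)\le\sqrt k\ \mathbb E\Big\|\sum_i\Gamma^{(i)}\theta_i^\top\Big\|_F\le k\sqrt m .$$

To bound $R(\mathcal F)$, fix $y\ne y'$ and put $a_i=4\|y_i-y'_i\|$. On the indices with $a_i>0$, the functions
$$i\mapsto\big(f_{Q',i}(y_i)-f_{Q',i}(y'_i)\big)/a_i$$
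take values in $[-1,1]$. They arise from the class of Lemma 5 in dimension $k$, evaluated at $(\rho_iy_i,\rho_iy'_i)$, through increasing affine maps that depend only on $i$. Their pseudo-dimension is therefore $O(k^3)$, and Fact 3 gives $R(\mathcal F)=O(k^{3/2})$.

Fact 4 now bounds the left side of (14) by $O(k\sqrt m+k^{3/2}\sqrt m)=O\big(\sqrt{mD(d,k)}\big)$. $\square$
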